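# Agnostic Learning of Halfspaces over Ising Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership queries give efficient learning algorithms for many concept classes, but these algorithms typically rely on independent input coordinates. We study agnostic learning with queries when the inputs come from an Ising model on an arbitrary graph. The strength of the dependence is measured by the *width* of the model, the largest total interaction at one site.

We show that Dobrushin's threshold, width one, is the computational threshold for halfspaces. Below it, with bounded external fields, we learn halfspaces to error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. The same algorithm agnostically learns decision trees, and it PAC learns DNF formulas and intersections of polynomially many halfspaces. Above the threshold, no polynomial-time agnostic learner for halfspaces exists under standard cryptographic assumptions.

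## 1 Introduction

In agnostic learning, the labels are arbitrary and the learner must compete with the best predictor in a class. For halfspaces under the uniform distribution, random examples suffice in time $n^{\mathrm{poly}(1/\varepsilon)}$, and improving this to $\mathrm{poly}(n,1/\varepsilon)$ would learn noisy parities [KKMS08]. Feldman [Fel08] and Gopalan, Kalai and Klivans [GKK08b] asked whether membership queries help. For Gaussian inputs, Diakonikolas et al. [DKK+24] showed that they do, with running time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$.

That result, like the classical query algorithms [KM93, Jac97, GKK08a], concerns a product measure. Kanade and Mossel [KM15] proposed extending distribution-specific learning to Markov random fields. Some limit on the dependence is necessary, since queries do not help distribution-free agnostic learning [Fel08]. This leads to our question:

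> *How much dependence among the inputs can a polynomial-time agnostic query learner for halfspaces tolerate?*

We answer it for Ising models, in terms of their width.

1. **Section 3** gives a polynomial-time algorithm for every fixed width below one. The graph is arbitrary: it can be dense, or an expander.
2. **Section 4** rules out such an algorithm for every fixed width above one, even when the learner knows the model.

| Inputs | Access | Time for error $\mathrm{opt}+\varepsilon$ |
|---|---|---|
| Uniform | examples | $n^{\mathrm{poly}(1/\varepsilon)}$ [KKMS08] |
| Gaussian | queries | $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\varepsilon)}$ [DKK+24] |
| Ising, width $\lambda<1$ | queries | $\mathrm{poly}(n,1/\varepsilon)$ (Corollary 1) |
| Ising, width $\lambda>1$ | queries | conditionally superpolynomial (Theorem 2) |

Longer proofs appear in Section 6. Section 7 discusses related work and the sources of our tools.

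## 2 Background and Problem Setup

**Ising Models.** For a symmetric matrix $J$ with zero diagonal and $h\in\mathbb R^n$, let
$$P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad x\in\{\pm1\}^n.$$
We write $\mathcal I(\lambda,b)$ for the models with width $\max_i\sum_j|J_{ij}|\le\lambda$ and $\|h\|_\infty\le b$. The requirement $\lambda<1$ is the usual form of Dobrushin's condition for Ising models.

**Agnostic Query Learning.** The target $f:\{\pm1\}^n\to\{\pm1\}$ is arbitrary. The learner receives $(J,h)$, draws examples $(x,f(x))$ with $x\sim P$, and may query $f$ anywhere. It outputs a hypothesis that can be evaluated efficiently without access to $f$. We write $\mathrm{err}(g)=P(g\ne f)$.

**Characters.** Let $\mathbb T$ be the complex unit circle. For $\omega\in\mathbb T^n$, define
$$\chi_\omega(x)=\prod_{j:\,x_j=-1}\omega_j.$$
The *character norm* $\|g\|_{\rm ch}$ is the infimum of $\sum_t|c_t|$ over finite expansions $g=\sum_tc_t\chi_{\omega^{(t)}}$. It is subadditive and submultiplicative.

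**Proposition 1.** *A halfspace has character norm $O(n\log 2n)$. The indicator of a conjunction has character norm at most $1$.*

*Proof.* A halfspace is the sign of an integer-valued affine function $t(x)$ with $|t(x)|\le W=2^{O(n\log 2n)}$ [Mur71]. The Fourier coefficients of an interval in $\mathbb Z_{2W+1}$ have $\ell_1$ norm $O(\log 2W)$. Each function $e^{2\pi imt(x)/(2W+1)}$ is a unimodular multiple of a character, which gives the first claim. A conjunction is a product of factors $(1\pm x_j)/2$. ∎

**Conventions.** In Section 3 and its proofs, $C$ and implicit constants depend only on $(\lambda,b)$. We count arithmetic operations, treat standard linear algebra and univariate sampling as exact, and set $\langle u,v\rangle=\mathbb E[u\bar v]$. A *product function* has the form $\prod_j\pi_j(u_j)$. A *tensor train* is a scalar-valued matrix product $A_1(u_1)\cdots A_n(u_n)$.

## 3 Width Below One Enables Efficient Learning

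**Theorem 1.** *Fix $\lambda<1$ and $b$. Given $P\in\mathcal I(\lambda,b)$ and $\gamma,\delta\in(0,1/2]$, there is an algorithm that runs in time $(n/\gamma)^C\log^C(2/\delta)$ and, with probability $1-\delta$, outputs $p:\{\pm1\}^n\to[-1,1]$ such that*
$$\sup_{\omega\in\mathbb T^n}\big|\mathbb E_P[(f-p)\chi_\omega]\big|\le\gamma\qquad\text{and}\qquad\mathbb E_P[(f-p)\,\mathrm{sign}(p)]\ge-\gamma.$$

**Corollary 1.** *For $L\ge1$, in time $\mathrm{poly}(n,L,1/\varepsilon,\log(1/\delta))$ one can find a classifier $\hat g$ that, with probability $1-\delta$, has both properties below.*

1. *$\mathrm{err}(\hat g)\le\mathrm{err}(g)+\varepsilon$ for every $\pm1$-valued $g$ with $\|g\|_{\rm ch}\le L$.*
2. *$\mathrm{err}(\hat g)\le\varepsilon$ if $f=\mathrm{sign}(g)$ for a real-valued $g$ with $|g|\ge1$ and $\|g\|_{\rm ch}\le L$.*

*Proof.* Take $\gamma=\varepsilon/(2L)$ and $\hat g=\mathrm{sign}(p)$. For (1),
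$$\mathbb E[f\hat g]\ge\mathbb E|p|-\gamma\ge\mathbb E[pg]-\gamma\ge\mathbb E[fg]-(L+1)\gamma.$$
For (2), we have $(f-p)g\ge|f-p|$ pointwise, so $\mathrm{err}(\hat g)\le\mathbb E|f-p|\le L\gamma$. ∎

We note the scope of this result.

- Part (1) covers halfspaces with arbitrary weights, functions of constantly many halfspaces, and polynomial-size decision trees.
- Part (2) covers majorities of polynomially many halfspaces. In particular, it covers polynomial-size DNF formulas and polytopes with polynomially many facets.
- The learner is improper. The exponent $C$ is large, and our bound on it diverges as $\lambda\to1$.

**Key Ideas for Theorem 1.** By boosting, it suffices to find any function correlated with a residual $r$, given that $r$ has correlation $\gamma$ with an unknown character $\chi_\omega$. Under a product measure, a spectral sweep does this. An Ising model can be at total variation distance $1-e^{-\Omega(n)}$ from every product measure, so importance weighting is too expensive. Instead we run the sweep on two different product spaces.

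1. **Locate.** We write $P$ as a mixture of product measures and work inside random components. This determines $\omega$ up to squared distance $O(\log(1/\gamma))$, independently of $n$.
2. **Lift.** After dividing by the estimated character, the remaining character acts like an external field of small Euclidean norm. We build a sampler for $P$ in which adding a field amounts to biasing independent input signs. Below the threshold, the output depends on only a few signs per site. The remaining character is therefore visible as a product function of the signs.

### 3.1 A Sweep for Product Measures

Let $\mu=\mu_1\times\dots\times\mu_n$, and let $E_j\subseteq L^2(\mu_j)$ have a given orthonormal basis of size at most $d$. Suppose that an oracle, on input $u$, returns an independent complex value $Y(u)$ with $|Y(u)|\le1$ and mean $\Phi(u)$.

**Lemma 1 (Sweep).** *Suppose a unit-norm product function $\pi$, with $\pi_j\in E_j$, satisfies $|\langle\Phi,\pi\rangle|\ge\alpha$. In time $\mathrm{poly}(n,d,1/\alpha)$, and with probability at least $1/2$, one can compute a unit-norm tensor train $\psi$ such that*
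$$\mathrm{Re}\langle\Phi,\psi\rangle\ge\alpha/2\qquad\text{and}\qquad|\langle\psi,\pi\rangle|\ge\alpha/2.$$

This is a classical version of an algorithm from quantum tomography [CPF+10, BBK+24]. Our work lies in applying it to dependent inputs.

### 3.2 Locating a Character

**Lemma 2 (Decode).** *Let $\mu$ be a product measure on $\{\pm1\}^n$, and put $\sigma_j=2\sqrt{\mu_j(1)\mu_j(-1)}$. Given a unit-norm tensor train $\psi$ with $|\langle\psi,\chi_\omega\rangle|\ge\alpha$, a polynomial-time procedure outputs $\hat\omega\in\mathbb T^n$ such that, with probability at least $\alpha^2/4$,*
$$\sum_j\sigma_j^2|\hat\omega_j-\omega_j|^2\le128\log(2/\alpha).$$

**Lemma 3 (Locate).** *Suppose $|r|\le1$ and $|\langle r,\chi_\omega\rangle_P|\ge\gamma$, where $\gamma\le1/2$. Using queries to $r$ and time $\mathrm{poly}(n,1/\gamma)$, one can output $\hat\omega\in\mathbb T^n$ such that $\|\hat\omega-\omega\|_2^2\le C\log(1/\gamma)$ with probability at least $\gamma^C$.*

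Lemma 3 is not yet a weak learner, since $r$ can be orthogonal to $\chi_{\hat\omega}$.

### 3.3 Lifting to Independent Signs

Fix an integer $M\ge2$ and $\nu\in(0,1)$, both to be chosen in Lemma 5. Set
$$\theta=\operatorname{artanh}(1/M),\qquad\kappa=\frac{\nu}{2-\nu},\qquad\rho=\theta(M\lambda+1).$$
An *update* of site $l$ in configuration $x$ has three steps.

1. For $j\ne l$, draw independent counts $N_j\sim\mathrm{Poi}((M-1)|J_{lj}|)$ and $N'_j\sim\mathrm{Poi}(2|J_{lj}|)$. Set
$$B_j=\theta\,\mathrm{sign}(J_{lj})\,(N_j+N'_j/2)\quad(j\ne l),\qquad B_l=\frac\theta2\sum_{j\ne l}N'_j.$$
2. Propose the value $+1$ with probability $\xi(x)=\frac12\big(1+\tanh(h_l+B\cdot x)\big)$, and otherwise propose $-1$.
3. With probability $\nu$, the update is a *gate*: it reads a sign and accepts the proposal only if the two agree. All other updates accept the proposal.

A *run* starts from a sample of $P$ and performs $\tau$ passes over the sites $1,\dots,n$. Its output is the final configuration $X$.

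**Lemma 4.** *Let $a\in[-\kappa,\kappa]^n$, and let the signs be independent, with mean $a_j/\kappa$ at site $j$. Every update is reversible for*
$$P_a(x)\propto P(x)\prod_j(1+a_jx_j).$$
*If $\rho+\nu<1$, then the law of $X$ is within $n(\rho+\nu)^\tau$ of $P_a$ in total variation.*

**Relevant Gates.** We now realize the run so that most signs have no effect on $X$. Call each update a *node*. Its *inputs* are the latest earlier nodes at each site, or the initial values if there are none.

A node is a *source* if it is a gate or if $\|B\|_1>1$. Every other node picks its input at site $j$ as its *parent* with probability $|B_j|$, and has no parent with the remaining probability. The counts, gate indicators and parents form the *skeleton*. They are independent across nodes and do not depend on any spins or signs.

A node is *uncertain* if it is a source or has an uncertain parent. All other nodes, and all initial values, are *certain*.

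Sources follow steps 2 and 3 directly. At a non-source, let $w$ be the sum of $|B_j|$ over uncertain inputs. Let $\xi_-$ be the minimum of $\xi$ over all values of those inputs, and put $c=\min\{\xi_-,1-w\}$. Since $0\le\xi-\xi_-\le w$, we have $0\le\xi-c\le w$. Using its own uniform random number, the node outputs $+1$ with probability
$$\frac{c}{1-w}\quad\text{if it is certain},\qquad\frac{\xi(x)-c}{w}\quad\text{if it is uncertain}.$$
Given $B$ and the past, the node is uncertain with probability $w$. It therefore outputs $+1$ with probability $\xi(x)$, and the law of the run is unchanged. By induction, the values of certain nodes do not depend on the signs.

Form a graph on the uncertain nodes. Join each node at site $l$ to its input at site $j$ if that input is uncertain and either $j=l$ or $B_j\ne0$. The value of a node depends only on signs in its connected component. Call a gate *relevant* if its component contains a node of the last pass, and let $R_j$ count the relevant gates at site $j$.

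**Lemma 5.** *There are $M$ and $\nu$, depending only on $\lambda$, such that $\rho+\nu<1$, each node is a source with probability at most $1/2$, and for all $\tau$ and $S\subseteq[n]$,*
$$\mathbb E\Big[4^{\sum_{j\in S}R_j}\Big]\le e^{|S|}.$$

For $s\in\{\pm1\}^{n\times\tau}$, define the randomized map $\mathsf{Lift}(s)$ as follows. Draw a skeleton and give the sign $s_{j,m}$ to the $m$-th relevant gate at site $j$. Give fresh uniform signs to all other gates, execute the run, and return $X$.

**Lemma 6.** *If $s$ is uniform, then $X=\mathsf{Lift}(s)$ has law $P$. Given $X$, one can sample $s$ from its conditional law, up to total variation error $\zeta$, in time $\mathrm{poly}(n,\tau,\log(1/\zeta))$.*

**Lemma 7.** *Let $k\ge1$, let $\varphi$ be complex-valued with $|\varphi|\le1$, and let $\upsilon\in\mathbb T^n$ satisfy*
$$\|\upsilon-\mathbf 1\|_2^2\le k\qquad\text{and}\qquad|\mathbb E_P[\varphi\chi_\upsilon]|\ge e^{-k}.$$
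*Take $\tau=\lceil C(n^2+k)\rceil$ and $\Phi(s)=\mathbb E[\varphi(\mathsf{Lift}(s))]$. Then $|\langle\Phi,\pi\rangle|\ge e^{-Ck}$ for a unit-norm product function $\pi$ with $\pi_j\in\mathrm{span}\{1,s_{j,1},\dots,s_{j,\tau}\}$.*

### 3.4 Proof of Theorem 1

**Weak Learner.** Given queries to $r:\{\pm1\}^n\to[-1,1]$ and a parameter $\gamma$, proceed as follows.

1. Obtain $\hat\omega$ from Lemma 3, and set $\varphi=r\bar\chi_{\hat\omega}$.
2. Run Lemma 1 with the oracle $Y(s)=\varphi(\mathsf{Lift}(s))$ and $\alpha=\gamma^C$, obtaining $\psi$.
3. Fix a random seed for the sampler of Lemma 6, which defines a map $x\mapsto s(x)$. Return
$$q(x)=\mathrm{clip}_{[-1,1]}\Big(\frac\alpha4\,\mathrm{Re}\big[\chi_{\hat\omega}(x)\,\psi(s(x))\big]\Big).$$

Suppose $|\langle r,\chi_\omega\rangle_P|\ge\gamma$. When step 1 succeeds, Lemma 7 applies with $\upsilon_j=\hat\omega_j\bar\omega_j$ and $k=O(\log(1/\gamma))$. With probability at least $1/2$, step 2 then gives
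$$\mathbb E[r(X)H]\ge\alpha/2\quad\text{and}\quad\mathbb EH^2\le1,\qquad\text{where }H=\mathrm{Re}[\chi_{\hat\omega}(X)\psi(s)].$$
Clipping $H$ at $\pm4/\alpha$ loses at most $\alpha/4$. With $\zeta=\alpha^2/64$, the average of $\mathbb E_P[rq]$ over seeds is thus at least $\alpha^2/32$. So at least an $\alpha^2/64$ fraction of seeds have $\mathbb E_P[rq]\ge\alpha^2/64$. After enlarging $C$, we have $\mathbb E_P[rq]\ge\gamma^C$ with probability at least $\gamma^C$.

**Boosting.** Start from $p=0$ and set $\eta=(\gamma/2)^C$. In each round, run the weak learner $O(\eta^{-1}\log(1/(\eta\delta)))$ times on $r=(f-p)/2$ with parameter $\gamma/2$. Add the candidate $-\mathrm{sign}(p)$, and estimate every candidate's correlation with $r$ to within $\eta/4$.

If some estimate is at least $3\eta/4$, replace $p$ by $\mathrm{clip}_{[-1,1]}(p+\eta q)$ for that candidate $q$. Since $\mathbb E[(f-p)q]\ge\eta$, this lowers $\mathbb E(f-p)^2$ by at least $\eta^2$. Hence there are at most $\eta^{-2}$ updates.

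Otherwise stop. Every candidate then has correlation below $\eta$, which gives both conclusions of the theorem. A union bound over rounds and estimates bounds the failure probability by $\delta$. ∎

## 4 Width Above One Is Computationally Intractable

We use two assumptions.

- **Noisy parity.** For a random $S\subseteq[d]$, consider samples $(u,e\prod_{a\in S}u_a)$, where $u$ is uniform in $\{\pm1\}^d$ and the sign $e$ is $-1$ with probability $1/4$. No polynomial-time algorithm distinguishes them from samples with uniform labels.
- **Unique signatures.** There is a signature scheme that is unforgeable under chosen-message attack, has deterministic verification, and gives every message exactly one valid signature. Such schemes exist under an RSA assumption [MRV99].

**Theorem 2.** *Under these assumptions, for every $\lambda>1$ and $b>0$, no algorithm agnostically learns halfspaces over all of $\mathcal I(\lambda,b)$ in time $\mathrm{poly}(n,1/\varepsilon)$ with success probability $2/3$.*

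**Key Ideas for Theorem 2.** A ferromagnetic clique of width above one has two phases, so it stores a bit. Very weak couplings between large cliques can force these bits to satisfy a circuit. We use the circuit that verifies a signature. Finding a new informative query then requires a forgery, and the learner is left with noisy parity examples.

## 5 Open Problem: Spectral Conditions

**Question.** *Does Theorem 1 hold whenever the eigenvalues of $J$ lie in an interval of fixed length less than one?*

This would include the Sherrington–Kirkpatrick model at high temperature, whose width grows with $n$. Our proof of Lemma 5 sums absolute values of interactions and cannot exploit cancellations. We also leave open the critical width $\lambda=1$, and whether the exponent in Theorem 1 can be made independent of $(\lambda,b)$.

## 6 Deferred Proofs

### 6.1 Proof of Lemma 1

Let $\eta=\alpha^2/(128n)$. We construct subspaces $U_j\subseteq W_j:=U_{j-1}\otimes E_j$, starting from $U_0=\mathbb C$. Write $u$ for the first $j$ coordinates and $v$ for the rest. For $w\in W_j$, define
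$$Q_j(w)=\mathbb E_v\big|\mathbb E_u[\Phi(u,v)\overline{w(u)}]\big|^2.$$
This form is positive semidefinite, and its trace is at most $1$ by Bessel's inequality. In an orthonormal basis $(w_a)$, its entries are the means of
$$Y(u,v)\,\overline{Y(u',v)}\;\overline{w_a(u)}\,w_{a'}(u'),$$
where $u,u',v$ are independent. These variables have second moment at most $1$. By Chebyshev's inequality, $\mathrm{poly}(n,\dim W_j,1/\eta)$ samples estimate $Q_j$ within $\eta/2$ in operator norm, except with probability $1/(4n)$.

Let $U_j$ be spanned by the estimated eigenvectors with eigenvalue above $\eta$. On unit vectors, $Q_j\ge\eta/2$ on $U_j$ and $Q_j\le2\eta$ on $W_j\ominus U_j$. The trace bound gives $\dim U_j\le2/\eta$, and we abort if this fails. The basis of $U_j$ is stored in terms of the basis of $U_{j-1}$, so elements of $U_n$ are tensor trains of polynomial size.

Let $\pi^{(j)}$ be the projection of $\pi_1\otimes\dots\otimes\pi_j$ onto $U_j$. Then $\pi^{(j-1)}\otimes\pi_j=\pi^{(j)}+d_j$, where $d_j\in W_j\ominus U_j$ and $\sum_j\|d_j\|^2\le1$. Telescoping and Cauchy–Schwarz give
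$$|\langle\Phi,\pi-\pi^{(n)}\rangle|\le\sum_j|\langle\Phi,d_j\otimes\pi_{j+1}\otimes\dots\otimes\pi_n\rangle|\le\sum_j\sqrt{Q_j(d_j)}\le\sqrt{2\eta n}=\frac\alpha8.$$
Here each $\pi_j$ is normalized to have unit norm.

The projection $\Phi_0$ of $\Phi$ onto $U_n$ thus has $|\langle\Phi_0,\pi\rangle|\ge7\alpha/8$ and $\|\Phi_0\|\le1$. By estimating its coefficients, we obtain $\hat\Phi\in U_n$ with $\|\hat\Phi-\Phi_0\|\le\alpha/8$, except with probability $1/4$. For $\psi=\hat\Phi/\|\hat\Phi\|$,
$$|\langle\psi,\pi\rangle|\ge\frac{3\alpha/4}{9/8}\ge\frac\alpha2,\qquad\mathrm{Re}\langle\Phi,\psi\rangle\ge\|\hat\Phi\|-\frac\alpha8\ge\frac\alpha2.\qquad∎$$

### 6.2 Proof of Lemma 2

Define an isometry $V_j:L^2(\mu_j)\to\mathbb C^4$ by
$$(V_j\phi)(z)=\tfrac12\Big(\sqrt{\mu_j(1)}\,\phi(1)+i^{-z}\sqrt{\mu_j(-1)}\,\phi(-1)\Big),\qquad z\in\{0,1,2,3\},$$
and let $V=\bigotimes_jV_j$. Then $D=|V\psi|^2$ and $D^\star=|V\chi_\omega|^2$ are probability distributions with $\sum_z\sqrt{D(z)D^\star(z)}\ge\alpha$. The second is a product distribution, and its factors satisfy
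$$D^\star_j(z)=\tfrac14\big(1+\sigma_j\mathrm{Re}(i^{-z}\omega_j)\big),\qquad2\sum_zi^zD^\star_j(z)=\sigma_j\omega_j.$$

Since $D$ is a tensor train, its conditional laws $D_j=D(\cdot\mid z_{<j})$ can be computed by matrix multiplication. Sample $z\sim D$ one coordinate at a time. Set $t_j=2\sum_zi^zD_j(z)$ and output $\h\omega_j=t_j/|t_j|$, taking $\hat\omega_j=1$ if $t_j=0$.

Let $\Delta_j=1-\sum_z\sqrt{D_j(z)D_j^\star(z)}$, which is a function of $z_{<j}$. Summing out $z_n,\dots,z_1$ in turn, and using $(1-\Delta)e^\Delta\le1$, gives
$$\sum_z\sqrt{D(z)D^\star(z)}\;e^{\sum_j\Delta_j}\le1.$$
So the strings with $\sum_j\Delta_j\le\log(2/\alpha)$ contribute at least $\alpha/2$ to $\sum_z\sqrt{DD^\star}$. By Cauchy–Schwarz, they have $D$-probability at least $\alpha^2/4$. Finally,
$$\sigma_j|\hat\omega_j-\omega_j|\le2|t_j-\sigma_j\omega_j|\le4\|D_j-D_j^\star\|_1\le4\sqrt{8\Delta_j}.$$
Squaring and summing over $j$ proves the lemma. ∎

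### 6.3 Proof of Lemma 3

**One Attempt.** Put $k=\log(1/\gamma)$ and $A=J+I$, so that $0\prec A\preceq2I$. Draw $x\sim P$ and $y\sim\mathcal N(Ax,A)$. The quadratic terms in $x$ cancel in the joint density. Hence the law $\mu^y$ of $x$ given $y$ is the product measure with fields $h+y$, and
$$\sigma_j=1/\cosh(h_j+y_j)\ge e^{-b-|y_j|}.$$

Since $\mathbb E_y\mu^y=P$, we have $|\langle r,\chi_\omega\rangle_{\mu^y}|\ge\gamma/2$ with probability at least $\gamma/2$. Run Lemmas 1 and 2 under $\mu^y$, and write $e_j=|\hat\omega_j-\omega_j|^2\le4$. With probability at least $p_0=\gamma^3/256$, the attempt *succeeds*, in the sense that
$$\sum_je_j\,e^{-2|y_j|}=O(k).$$

**Combining Two Attempts.** A single attempt says little about coordinates with large fields. Make a second independent attempt, marked with primes. For each $j$, keep the estimate from the attempt with the smaller of $|y_j|$ and $|y'_j|$. The total squared error is at most $\Sigma+\Sigma'$, where
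$$\Sigma=\sum_je_j\mathbf 1\{|y'_j|\ge|y_j|\}$$
and $\Sigma'$ is defined symmetrically.

Because $\|Ax\|_\infty\le2$ and $A\preceq2I$, summing the Gaussian moment generating function over choices of signs gives
$$\mathbb E\exp\Big(2\sum_{j\in S}|y'_j|\Big)\le(2e^8)^{|S|}\qquad\text{for all }S\subseteq[n].$$
Condition on a successful first attempt. Expanding the product over $j$ and applying Markov's inequality,
$$\mathbb Ee^{\Sigma}\le\sum_S\prod_{j\in S}(e^{e_j}-1)\,2e^8e^{-2|y_j|}\le e^{O(k)}.$$
So for large $C$, the probability that the first attempt succeeds and $\Sigma>Ck$ is at most $p_0^2/4$. The same holds for $\Sigma'$. Both attempts succeed with probability at least $p_0^2$, so the error is at most $2Ck$ with probability at least $p_0^2/2$. ∎

### 6.4 Proof of Lemma 4

Put $o_j=\mathrm{sign}(J_{lj})x_j$ and $n_j=N_j+N'_j\mathbf 1\{o_j=x_l\}$. Then
$$n_j\sim\mathrm{Poi}\big(|J_{lj}|(M+o_jx_l)\big)\qquad\text{and}\qquad B\cdot x=\theta\sum_{j\ne l}n_jo_j.$$
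In the joint law of $x\sim P$ and $(n_j)$, the Poisson normalizers cancel the interactions at site $l$. Given $(n_j)$ and the other spins, the law of $x_l$ is therefore proportional to
$$e^{h_lx_l}\prod_j(M+o_jx_l)^{n_j}\;\propto\;\exp\Big(x_l\Big(h_l+\theta\sum_jn_jo_j\Big)\Big).$$
The proposal is thus a Gibbs step through an auxiliary variable, and it is reversible for $P$.

A proposal $x'_l$ is accepted with probability
$$1-\nu+\frac\nu2\Big(1+\frac{a_lx_l'}{\kappa}\Big)=\Big(1-\frac\nu2\Big)(1+a_lx'_l).$$
This gives detailed balance for $P_a$.

Now couple the run with a copy started from $P_a$. Use the same counts, gates and signs, and couple the proposals optimally. If $d_j$ is the probability of disagreement at site $j$, an updated site disagrees with probability at most
$$\sum_j\mathbb E|B_j|\,d_j+\nu d_l\le(\rho+\nu)\max_jd_j.$$
Each pass therefore contracts $\max_jd_j$ by a factor $\rho+\nu$. ∎

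### 6.5 Proof of Lemma 5

Fix $\rho_0\in(\lambda,1)$. Since $\rho\to\lambda$ as $M\to\infty$, we may assume $\rho\le\rho_0$.

**Local Probabilities.** Let $v$ be a node at site $l$, and let $u$ be its input at site $j$. Define
$$W(u,v)=\begin{cases}\theta M|J_{lj}|&j\ne l,\\ \theta&j=l,\end{cases}\qquad W'(u,v)=\begin{cases}2(M+1)|J_{lj}|&j\ne l,\\ 1&j=l.\end{cases}$$
Each node is an input of at most one node per site, and $J$ is symmetric. So all row and column sums of $W$ are at most $\rho_0$, and those of $W'$ are at most $2M+3$.

Let $K_j=N_j+N_j'$ and $K=\sum_jK_j$. Then $\|B\|_1=\theta K$ and $\theta\,\mathbb EK\le\rho_0$. Choose $t\in(1,2]$ with $\log t>(t-1)\rho_0$. For any set $D$ of sites other than $l$,
$$\mathbb E\Big[\mathbf 1\{\theta K>1\}\prod_{j\in D}K_j\Big]\le t^{-1/\theta}e^{(t-1)\mathbb EK}\prod_{j\in D}t\,\mathbb EK_j\le e^{-c_0M}\prod_{j\in D}2\,\mathbb EK_j,$$
where $c_0>0$ depends only on $\rho_0$. We set $\nu=e^{-c_0M}$.

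Identify sites in $D$ with the corresponding inputs of $v$, and let $\mathcal A_D$ be the event that $B_j\ne0$ for all $j\in D$. Then
$$\Pr[\mathcal A_D,\ v\text{ is a source}]\le2\nu\prod_{u\in D}W'(u,v),\tag{1}$$
$$\Pr[\mathcal A_D,\ v\text{ has parent }u_0]\le W(u_0,v)\prod_{u\in D}W'(u,v)\qquad(u_0\notin D).\tag{2}$$
Inequality (1) follows from the previous display and the independence of the gate. Inequality (2) follows from independence of the counts when $u_0$ is not at site $l$. When it is,
$$\mathbb E\Big[B_l\prod_{j\in D}K_j\Big]\le\theta\Big(1+\frac{|D|}{M+1}\Big)\prod_{j\in D}\mathbb EK_j\le\theta\prod_{j\in D}2\,\mathbb EK_j.$$

**Witness Trees.** Consider a component that has $m$ sources and contains a node $z$ of the last pass. Its parent edges form $m$ trees, rooted at the sources. Add $m-1$ further edges of the component, called *links*, to obtain a spanning tree. The *witness* $T$ is the smallest subtree containing $z$ and all sources. It comes with its edge types and with $z$ and the sources marked.

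Every non-source in $T$ has its parent edge in $T$. Define
$$\mathrm{wt}(T)=(2\nu)^m\prod_{\text{parent edges}}W\prod_{\text{links}}W'.$$
By (1), (2) and independence across nodes, any given collection of vertex-disjoint witnesses is present with probability at most the product of their weights.

**Counting Witnesses.** Call a vertex of $T$ *special* if it is a source, is $z$, is an endpoint of a link, or has degree at least three. There are at most $m+1$ leaves, and hence at most $4m$ special vertices. Adjacent special vertices are joined by a link or by a directed path of parent edges.

Root $T$ at a source at site $j$. Its *shape* records the plane tree of special vertices, the type and direction of each connection, the sources, and $z$. There are at most $(4\cdot4\cdot2\cdot2)^{4m}=2^{24m}$ shapes.

From a fixed node and in a fixed direction, the total weight of all links, or of all parent paths, is at most
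$$\Lambda=\max\{2M+3,\ 1/(1-\rho_0)\}.$$
The weights are invariant under shifting passes, and only one shift places $z$ in the last pass. We may therefore fix the pass of the root and let passes range over $\mathbb Z$. This gives
$$\sum_{T\text{ with a source at site }j}4^{m(T)}\,\mathrm{wt}(T)\le\sum_{m\ge1}\big(2^{27}\Lambda^4\nu\big)^m.$$
Since $\nu=e^{-c_0M}$, we can choose $M$ so that this sum is at most $1$, $\nu\le1/4$, and $\rho+\nu<1$.

**Conclusion.** Distinct components have disjoint witnesses. So $4^{\sum_{j\in S}R_j}$ is at most the sum of $\prod_T4^{m(T)}$ over all present collections of disjoint witnesses, each having a source at a site of $S$. The expectation of this sum is at most
$$\prod_T\big(1+4^{m(T)}\mathrm{wt}(T)\big)\le e^{|S|}.\qquad∎$$

### 6.6 Proof of Lemma 6

For uniform $s$, the signs at the gates are independent, uniform, and independent of the skeleton. By Lemma 4, the configurations form a stationary Markov chain with reversible steps. Thus $X\sim P$, and we can sample the configuration path given $X$ by performing the updates in reverse order.

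Next, visit the nodes in forward order. Sample each node's skeleton, sign and uniform random number, conditioned on the past and on its observed transition. This gives the exact posterior, because the probability of that transition given the entire past depends only on the current configuration.

Either outcome of an update has probability at least $\frac12(1+e^{2(b+1)})^{-1}$. So rejection sampling needs only $O(\log(n\tau/\zeta))$ trials per node. Finally, read the first $R_j$ entries of row $j$ of $s$ from the relevant gates, and fill the other entries uniformly. ∎

### 6.7 Proof of Lemma 7

Define the multilinear polynomials
$$F(a)=\mathbb E_P\Big[\varphi(x)\prod_j(1+a_jx_j)\Big],\qquad Z(a)=\mathbb E_P\Big[\prod_j(1+a_jx_j)\Big].$$

**Step 1: From a Character to a Field.** We have $\chi_\upsilon(x)=\prod_j(\alpha_j+\beta_jx_j)$, where $\alpha_j=(1+\upsilon_j)/2$ and $\beta_j=(1-\upsilon_j)/2$.

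If $|1-\upsilon_j|\le1$, the $j$-th factor equals $\alpha_j(1+a_jx_j)$, with $a_j$ purely imaginary and $|a_j|\le|1-\upsilon_j|$. At most $k$ factors remain. We write each as
$$(\alpha_j+i\beta_j)-i\beta_j(1+ix_j),$$
with coefficients of total modulus at most $3$. Expanding, we find $a\in(i\mathbb R)^n$ with $\|a\|_2^2\le k$ and $|F(a)|\ge e^{-k}3^{-k}\ge e^{-3k}$.

**Step 2: Normalizing.** The ratio $G=F/Z$ is analytic near $0$, and it equals $\mathbb E_{P_a}\varphi$ for small real $a$. Its multilinear part is
$$\tilde G(a)=\sum_{S\subseteq[n]}\partial_SG(0)\prod_{j\in S}a_j.$$
Let $T\subseteq[n]$ be uniformly random, and let $a_T$ be $a$ with its entries outside $T$ set to zero. The probability that $S\subseteq T$ and $S'\subseteq T^c$ is $2^{-|S|-|S'|}$ if $S$ and $S'$ are disjoint, and zero otherwise. Comparing multilinear coefficients in $F=GZ$ therefore gives the polynomial identity
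$$F(a)=\mathbb E_T\big[\tilde G(2a_T)\,Z(2a_{T^c})\big].$$
Since $a$ is imaginary, $|Z(2a_{T^c})|\le\prod_j(1+4|a_j|^2)^{1/2}\le e^{2k}$. So some vector $c$ has $\|c\|_2^2\le4k$ and $|\tilde G(c)|\ge e^{-5k}$.

**Step 3: A Finite Run.** Let $G_t(a)$ be the mean of $\varphi(X)$ after $t$ passes with the biased signs of Lemma 4. This is a polynomial of degree at most $t$ in each variable, and $|G_t-G|\le2n(\rho+\nu)^t$ on $[-\kappa,\kappa]^n$. Applying Markov's inequality for polynomial derivatives in each variable gives, on this box,
$$|\partial_S(G_{t+1}-G_t)|\le4n\big((t+1)^2/\kappa\big)^n(\rho+\nu)^t.$$
These bounds are summable, so $\partial_SG_t\to\partial_SG$ uniformly. We also have $\prod_j(1+|c_j|)\le e^{n/2+2k}$. For $\tau=\lceil C(n^2+k)\rceil$, the multilinear part of $G_\tau$ thus satisfies $|\tilde G_\tau(c)|\ge e^{-5k}/2$.

**Step 4: Discounting Later Signs.** Irrelevant signs do not affect $X$. So for uniform $s$ and $X=\mathsf{Lift}(s)$,
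$$G_\tau(a)=\mathbb E\Big[\varphi(X)\prod_{j,m}\big(1+a_js_{j,m}/\kappa\big)\Big].$$
For $z\in\mathbb C$, define
$$\Pi_z(s)=\prod_j\Big(1+\frac{c_j}{\kappa}\sum_{m=1}^\tau z^ms_{j,m}\Big),\qquad\Psi(z)=\mathbb E[\varphi(X)\,\Pi_z(s)].$$
Then $\Psi$ is a polynomial with $\Psi(1)=\tilde G_\tau(c)$.

Given the skeleton, the signs $s_{j,m}$ with $m>R_j$ are unused and average out of $\Psi$. For $|z|=2$, Cauchy–Schwarz and Lemma 5 give
$$|\Psi(z)|^2\le\mathbb E\prod_j\Big(1+\frac{2|c_j|^2}{\kappa^2}4^{R_j}\Big)\le\prod_j\Big(1+\frac{2e|c_j|^2}{\kappa^2}\Big)\le e^{O(k)}.$$
By Hadamard's three-circles theorem,
$$|\Psi(1)|^2\le\max_{|z|=1/2}|\Psi(z)|\cdot\max_{|z|=2}|\Psi(z)|.$$
So $|\Psi(z)|\ge e^{-O(k)}$ for some $z$ with $|z|=1/2$. For this $z$, we have $\|\Pi_z\|^2\le\exp(\|c\|_2^2/\kappa^2)=e^{O(k)}$. The function $\pi=\overline{\Pi_z}/\|\Pi_z\|$ has the required properties. ∎

### 6.8 Proof of Theorem 2

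**Construction.** Fix a verification key for messages $u\in\{\pm1\}^d$. Write the verifier as a NAND circuit with $N\ge d$ wires, including its inputs.

For bits $v_1,v_2,v_3$, the integer $v_1v_2-2(v_1+v_2)v_3+3v_3$ is nonnegative, and it vanishes exactly when $v_3=v_1v_2$. Apply this to each gate with the output bit complemented, add a penalty for rejection, and pass to $\pm1$ variables. We obtain a multilinear quadratic $Q$ whose coefficients have $\ell_1$ norm $O(N)$. It vanishes on consistent accepting assignments, which we call *valid*, and is at least $1$ on all others. By uniqueness, each message $u$ has exactly one valid assignment $z(u)$.

Take $N$ blocks of $m=N^{12}$ spins, and let $\mu_a$ be the mean of block $a$. Fix $\beta\in(1,\lambda)$, and let $\mu_*>0$ solve $\mu_*=\tanh(\beta\mu_*)$. Let $\mathrm{CW}$ be the law on a block that is proportional to $e^{\beta m\mu_a^2/2}$. Define
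$$P(x)\propto\mathrm{CW}^{\otimes N}(x)\,\exp\big(-2N\,Q(\mu/\mu_*)\big).$$
This is an Ising model with width at most $\beta+O(N^2/m)$ and fields $O(N^2/m)$. It lies in $\mathcal I(\lambda,b)$ for large $d$.

Call $x$ *typical* if $\big||\mu_a|-\mu_*\big|\le N^{-3}$ for all $a$, and *good* if, in addition, $\mathrm{sign}(\mu)$ is valid. The rate function of $\mu_a$ under $\mathrm{CW}$ has nondegenerate minima exactly at $\pm\mu_*$. So atypical inputs have $\mathrm{CW}^{\otimes N}$-probability $e^{-\Omega(N^6)}$.

The exponent $2NQ(\mu/\mu_*)$ is always $O(N^2)$ in absolute value, and it is within $1$ of $2NQ(\mathrm{sign}(\mu))$ on typical inputs. Good inputs therefore have unnormalized mass $\Omega(2^{-N})$, while all other inputs have mass $O(e^{-2N})$. Thus $P$ is exponentially close to $P'=P(\cdot\mid\text{good})$.

**Sampling.** Given a uniform $u$ and its signature, sample each block from $\mathrm{CW}$ conditioned on being typical with sign $z_a(u)$. Accept with probability
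$$\exp\big(-2NQ(\mu/\mu_*)-2\big)\in[e^{-3},e^{-1}].$$
Since $\mathrm{CW}$ is symmetric, accepted samples have law $P'$. Conditioned on either acceptance or rejection, each value of $u$ has probability $O(2^{-d})$.

**Target.** Draw an independent noise sign $e(u)$ for every $u$. Set $f(x)=e(u)\prod_{a\in S}u_a$ if $\mathrm{sign}(\mu)=z(u)$, and set $f(x)=1$ if $\mathrm{sign}(\mu)$ is invalid. By Chebyshev's inequality, $f$ has correlation at least $0.45$ with the parity under $P'$, except with negligible probability.

On typical inputs, $\sum_{a\in S}\mu_a/\mu_*$ is within $o(1)$ of $\sum_{a\in S}u_a$. On good inputs, the parity is therefore a signed sum of at most $d+1$ halfspaces in $x$. One of them, up to sign, has correlation at least $0.4/(d+1)$ with $f$ under $P$. A learner run with $\varepsilon=0.1/(d+1)$ must return a hypothesis with correlation at least $0.2/(d+1)$.

**Reduction.** Given challenge samples, generate a key pair and run the learner on the resulting model. Produce its examples by signing the challenge vectors and applying the sampler above, keeping the challenge labels. Answer a query with $1$ if its block signs are invalid. Use the stored label if its message appeared in an accepted example. Otherwise abort.

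Suppose the challenge consists of noisy parity samples. Repeated challenge vectors occur with negligible probability, so the simulation is statistically faithful until it aborts. An abort requires a valid signature on a message that was either rejected or never signed.

- Rejected messages are hidden from the learner, so each query hits a given one with probability $O(2^{-d})$.
- A signature on an unsigned message is a forgery. A forger can run the same simulation by choosing $S$ and the noise itself and calling its signing oracle.

Aborts are therefore negligible. With probability $2/3-o(1)$, the hypothesis has correlation $\Omega(1/d)$ with fresh accepted examples. If the challenge labels are uniform, this correlation is zero. Capping the learner's running time and estimating the correlation distinguishes the two cases, contradicting the noisy parity assumption. ∎

## 7 Bibliographical Remarks

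**Query Learning.** Kushilevitz and Mansour [KM93] and Jackson [Jac97] learn decision trees and DNF formulas under the uniform distribution, and [GKK08a] learns decision trees agnostically. Gopalan, Klivans and Meka [GKM12] learn functions of $k$ halfspaces under product distributions in time $(nk/\varepsilon)^{O(k)}$, in the realizable case. Two recent preprints study agnostic learning of DNF formulas with queries [DNF27] and of halfspace compositions in subexponential time [HC27]. The latter also uses a norm generated by phase functions. We know of no earlier $\mathrm{poly}(n,1/\varepsilon)$ agnostic learner for halfspaces over Ising models.

**Dependent Inputs.** Besides [KM15], Heidari and Khardon [HK25] extend Fourier-based query learning to certain tree-structured Bayesian networks. Chandrasekaran, Gaitonde, Moitra and Vasilyan [CGMV26] obtain low-degree approximations, and hence regression-based learners, under graphical models. The strategy of passing to the independent randomness of a sampler, and then inverting the sampler, appears in their work.

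**Tools for the Upper Bound.**

- Lemma 1 combines the tomography algorithm of Cramer et al. [CPF+10], whose agnostic analysis is due to Bakshi et al. [BBK+24], with the paired-query estimator of [KM93].
- The Hellinger inequality in Lemma 2 is familiar from sequence prediction [HM07].
- The mixture in Lemma 3 is the Hubbard–Stratonovich decomposition; see [BB19].
- Our proposal step is a form of Poisson minibatching [ZD19].
- The analysis of relevant gates draws on bounding chains [Hub04], information percolation [LS16], and the resampling tables and witness trees of [MT10].
- The boosting step is standard [TTV09, KK09, Fel10].

**Tools for the Lower Bound.** Angluin and Kharitonov [AK95] introduced signatures as a way to neutralize queries. Encoding circuits in Markov random fields appears in [BMV08], clique gadgets appear in [GKK24], and the connection between agnostic halfspace learning and noisy parity is due to [KKMS08].
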